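# A Short Proof of the Freedman–Diaconis Theorem on Histogram Cell Width

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider $k$ independent observations from a density $f$ which is zero off a closed interval $I$, bounded or not. Fix $x_0\in I$. A cell width $h>0$ cuts the line into the class intervals
$$[x_0+jh,\ x_0+(j+1)h),\qquad j=0,\pm1,\ldots$$
If $N_j$ observations land in the $j$th of these, the histogram $H$ takes the value $N_j/(kh)$ there. The problem is to choose $h$ so as to minimize
$$\delta_k^2(h)=E\int_I (H-f)^2. \tag{1.1}$$

Freedman and Diaconis (1981), cited below as FD, solved this problem under the following conditions. Norms are taken over $I$, and absolute continuity is required only on compact subintervals of $I$.

(1.2) $f$ is absolutely continuous, and $f$ and $f'$ belong to $L_2$.

(1.3) $f'$ is absolutely continuous.

(1.4) $f''$ belongs to $L_p$ for at least one $p\in[1,2]$.

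(1.5) Apart from its right endpoint, if any, $I$ is made up of whole class intervals.

Call $h$ *admissible* if (1.5) holds. It is assumed that some width is admissible. Except in Example (3.1), only admissible widths are considered. Put
$$\gamma=\int_I f'^2,\qquad \alpha=(6/\gamma)^{1/3},\qquad \beta=\tfrac14\,6^{2/3}\gamma^{1/3}.$$
The purpose of this paper is to give a short, self-contained proof of the main theorem of FD.

**(1.6) Theorem** (Freedman and Diaconis). *Suppose* (1.2–1.5) *and* $\gamma>0$. *Then, as* $k\to\infty$:

(a) *along any sequence of admissible widths* $h=\alpha k^{-1/3}+O(k^{-1/2})$,
$$\delta_k^2(h)=\beta k^{-2/3}+O(k^{-1});$$

(b) *for large* $k$, *the minimum of* $\delta_k^2$ *over the admissible widths is attained, and every minimizer is* $\alpha k^{-1/3}+O(k^{-1/2})$.

One approximation step more gives their companion result, which needs no second derivative.

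**(1.7) Theorem** (Freedman and Diaconis). *Suppose only* (1.2), (1.5) *and* $\gamma>0$. *Then* (a) *and* (b) *hold with* $o(k^{-1/3})$ *in place of* $O(k^{-1/2})$, *and* $o(k^{-2/3})$ *in place of* $O(k^{-1})$.

The proof rests on two observations. First, on each class interval, the squared bias and its proposed approximation $\frac{h^2}{12}\int f'^2$ both lie between $\frac{h^3}{12}\min f'^2$ and $\frac{h^3}{12}\max f'^2$. The total error is therefore at most $h^3/12$ times the variation of $f'^2$. This replaces the second-order expansion in FD (2.12), with its Bernoulli polynomial and four remainder terms. Second, a global lower bound on the bias confines the minimizer to $h=O(k^{-1/3})$, where one algebraic identity locates it. This replaces the zone-by-zone analysis in Sect. 4 of FD. The price is a bias remainder $O(h^3)$, where FD (2.20) has $o(h^3)$. Neither theorem asserts or needs the finer estimate.

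The leading terms have well-known derivations by Taylor expansion: see Scott (1979) and Scott (1992, Chap. 3). The latter is the closest in spirit to the present argument. It applies a mean value theorem to the leading Taylor term of the bias and obtains a Riemann sum for $\gamma$. Such derivations minimize the leading terms rather than (1.1) itself. Lecoutre (1985) treats several dimensions, with bias remainder $o(h^2)$ for a class of $C^2$ densities; see Lemma 3.1 of Lejeune (2007). The only earlier proof I know of (1.6), with its stated hypotheses and error terms, is that of FD.

The ingredients used here are classical. Formula (2.1) is Korkine's identity. The one-interval bound with constant $1/12$ goes back to Chebyshev (1882); see also Ostrowski (1970) and Mortici (2005). FD themselves observe that $f'f''\in L_1$. In an aside, their (2.22–2.24), they also bound the error of a Riemann sum by the variation of the integrand. The simplification comes from applying these ideas to the exact bias, so that no Taylor remainder arises. My accounts of Chebyshev, Ostrowski and Scott are from memory, and no proof below depends on a cited work.

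The starting point is the usual division of the error into variance and squared bias, as in FD (1.10). Let $f_h$ be the step function whose value on each class interval is the average of $f$ there, and put
$$B(h)=\int_I(f-f_h)^2,\qquad r(h)=B(h)-\frac{\gamma h^2}{12}.$$

**(1.8) Proposition.** *Suppose* $f\in L_2$ *and* (1.5). *Then* $\delta_k^2(h)\ge B(h)$, *and*
$$\delta_k^2(h)=\frac1{kh}-\frac{\|f_h\|_2^2}{k}+B(h),\qquad\text{where}\quad \|f_h\|_2^2=\|f\|_2^2-B(h)\le\|f\|_2^2 .$$

*Proof.* The count $khH(x)$ is binomial with parameters $k$ and $hf_h(x)$. So $H(x)$ has mean $f_h(x)$ and variance $f_h(x)/(kh)-f_h(x)^2/k$. Add the squared bias and integrate, using $\int_I f_h=1$. The formula for $\|f_h\|_2^2$ holds because $f-f_h$ is orthogonal to $f_h$. □

Section 2 estimates $B(h)$. Section 3 has two examples, which the proofs do not use. The theorems are proved in Sect. 4.

## 2. The Bias

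In this section $f$ need not be a density. For a compact interval $J\subset I$ of length $h$, let $V(J)=\min_a\int_J(f-a)^2$. The best constant $a$ is the average of $f$ over $J$. Hence $B(h)=\sum_J V(J)$, the sum being over the closures of the class intervals in $I$. Moreover,
$$V(J)=\frac1{2h}\int_J\int_J[f(x)-f(y)]^2\,dx\,dy, \tag{2.1}$$
since each side equals $\int_Jf^2-h^{-1}(\int_Jf)^2$.

**(2.2) Proposition.** *Suppose* $f$ *is continuously differentiable on* $I$, *with* $f'\in L_2$, *and* $f'^2$ *has finite total variation* $T$ *on* $I$. *Then for every admissible* $h$,
$$|r(h)|\le Th^3/12 .$$

*Proof.* Let $m_J$ and $M_J$ be the minimum and maximum of $f'^2$ on the closed class interval $J$. By the mean value theorem,
$$m_J(x-y)^2\le[f(x)-f(y)]^2\le M_J(x-y)^2\qquad\text{for }x,y\in J.$$
Since $\int_J\int_J(x-y)^2\,dx\,dy=h^4/6$, formula (2.1) puts $V(J)$ between $m_Jh^3/12$ and $M_Jh^3/12$. The number $\frac{h^2}{12}\int_Jf'^2$ lies between the same bounds. Therefore
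$$|r(h)|\le\sum_J\Big|V(J)-\frac{h^2}{12}\int_Jf'^2\Big|\le\frac{h^3}{12}\sum_J(M_J-m_J)\le\frac{Th^3}{12}.\qquad\square$$

**(2.3) Corollary.** *Suppose* (1.2–1.5). *Then* $T<\infty$ *and* $|r(h)|\le Th^3/12$.

*Proof.* By (1.2) and (1.3), $f$ is continuously differentiable. Fix $\ell>0$ smaller than the length of $I$. Each $x\in I$ lies in an interval $K\subset I$ of length $\ell$, and $|f'(x)|\le|f'(y)|+\int_K|f''|$ for $y\in K$. Average over $y$ and apply Hölder's inequality:
$$|f'(x)|\le\ell^{-1/2}\|f'\|_2+\ell^{1-1/p}\|f''\|_p .$$
Thus $f'$ is bounded as well as square integrable, so it lies in $L_q$ for every $q\in[2,\infty]$. The exponent $q$ conjugate to $p$ is in this range. Since $f'^2$ is absolutely continuous,
$$T=2\int_I|f'f''|\le2\|f'\|_q\|f''\|_p<\infty .$$
Now (2.2) applies. □

The next lemma will rule out wide cells.

**(2.4) Lemma.** *Suppose* (1.2), (1.5), $\gamma>0$, *and* $r(h)=o(h^2)$ *as* $h\to0$. *Then there is a* $c>0$ *such that* $B(h)\ge c\min(h^2,1)$ *for every admissible* $h$.

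*Proof.* Since $\gamma>0$, the function $f$ has a nonzero derivative at some interior point $z$ of $I$. Take $\varepsilon>0$ so small that $J_-=[z-\varepsilon,z]$ and $J_+=[z,z+\varepsilon]$ lie in $I$, and that $B(h)\ge\gamma h^2/24$ for $h<2\varepsilon$. On each of $J_\pm$ the function $f$ is continuous and not constant, so $V(J_\pm)>0$.

If $h\ge2\varepsilon$, a closed class interval containing $z$ contains $J_-$ or $J_+$. Then $B(h)\ge\min\{V(J_-),V(J_+)\}$. So $c=\min\{\gamma/24,V(J_-),V(J_+)\}$ will do. □

This is all that (1.6) requires. The remaining result of the section is used only for (1.7).

**(2.5) Proposition.** *Suppose* (1.2) *and* (1.5). *Then* $r(h)=o(h^2)$ *as* $h\to0$.

*Proof.* For absolutely continuous $u$ with $u'\in L_2$, consider the seminorm $S_h(u)=\|u-u_h\|_2/h$. On a class interval $J$, the Cauchy–Schwarz inequality gives $[u(x)-u(y)]^2\le h\int_Ju'^2$. Insert this in (2.1) and sum over $J$ to get $S_h(u)\le\|u'\|_2$.

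Given $\varepsilon>0$, choose $u$ so that $\|f'-u'\|_2\le\varepsilon$ and $u'$ is the restriction to $I$ of a smooth function with compact support. By (2.2), $S_h(u)\to\|u'\|_2/\sqrt{12}$. Also $|S_h(f)-S_h(u)|\le S_h(f-u)\le\varepsilon$. Hence
$$\limsup_{h\to0}\big|S_h(f)-\|f'\|_2/\sqrt{12}\,\big|\le2\varepsilon .$$
Letting $\varepsilon\to0$ shows that $B(h)/h^2=S_h(f)^2\to\gamma/12$. □

## 3. Examples

**(3.1)** *Example.* The error $O(k^{-1})$ in (1.6) cannot be improved, and admissibility cannot be dropped.

Take $f(x)=2x$ on $[0,1]$ and $x_0=0$. For $h=1/N$, one has $r(h)=0$ because $T=0$, and $\|f_h\|_2^2=(4-h^2)/3$. So (4.1) and (4.2) below give
$$\min_h\delta_k^2(h)=\beta k^{-2/3}-\frac4{3k}+O(k^{-4/3}).$$

Now take the inadmissible width $h=1/(N+\frac12)$. On $[1-\frac h2,1]$, the mean of $H$ is $1-\frac h4$, while $f\ge2-h$. Thus $\delta_k^2(h)\ge\frac h2(1-\frac{3h}4)^2$. There are such widths within $O(k^{-2/3})$ of $\alpha k^{-1/3}$, and their error is at least of order $k^{-1/3}$.

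**(3.2)** *Example.* The hypotheses of (2.2) can hold for a density which violates (1.3).

Let $C$ be the Cantor function, and put $f(x)=a+\int_0^xC$ on $[0,1]$, with $a>0$ chosen so that $\int f=1$. Then $f'=C$ is continuous and $T=1$, but $f'$ is not absolutely continuous. The conclusions of (1.6) still hold, by the note ending Sect. 4.

## 4. The Minimization

Write $b=\gamma/12$ and $t=\alpha k^{-1/3}$, so that $1/k=2bt^3$ and $\beta k^{-2/3}=3bt^2$. Since
$$h^3-3ht^2+2t^3=(h-t)^2(h+2t),$$
Proposition (1.8) can be rewritten as
$$\delta_k^2(h)=\beta k^{-2/3}+b(h-t)^2\Big(1+\frac{2t}h\Big)+r(h)-\frac{\|f_h\|_2^2}k. \tag{4.1}$$

The width $t$ need not be admissible, and a minimizer must be shown to exist. The following lemma provides for both points.

**(4.2) Lemma.** *Suppose* (1.2), (1.5) *and* $\gamma>0$. *There are admissible widths* $s_k=t+O(k^{-2/3})$. *The set of admissible widths is closed in* $(0,\infty)$, *and* $\delta_k^2$ *is continuous on it.*

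*Proof.* A width is admissible exactly when the distance from $x_0$ to each finite endpoint of $I$ is an integer multiple of it.

Suppose one of these distances is positive. Since some width is admissible, the distances have a greatest common measure $L$, and the admissible widths are $L,L/2,L/3,\ldots$. This set is discrete and closed in $(0,\infty)$. The choice $s_k=L/\lceil L/t\rceil$ gives $0\le t-s_k\le t^2/L$.

Otherwise every $h>0$ is admissible, and $s_k=t$ will do. In the series $B(h)=\sum_JV(J)$, the term for the $j$th class interval is continuous in $h$. The terms with $|j|>n$ total at most $\int_{|x-x_0|\ge nh}f^2$, so the series converges uniformly for $h$ bounded away from $0$. Thus $B$ is continuous, and by (1.8) so is $\delta_k^2$. □

*Proof of Theorem* (1.6). Along any sequence of admissible widths $h=O(k^{-1/3})$, the last two terms of (4.1) are $O(k^{-1})$, by (2.3) and (1.8). So along such a sequence,
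$$\delta_k^2(h)=\beta k^{-2/3}+b(h-t)^2\Big(1+\frac{2t}h\Big)+O(k^{-1}). \tag{4.3}$$

*Claim* (a). If $h=t+O(k^{-1/2})$, then $t/h\to1$, and the middle term of (4.3) is $O(k^{-1})$.

*Claim* (b). Only the widths with $\delta_k^2(h)\le\delta_k^2(s_k)$ compete for the minimum. Lemma (2.4) applies because of (2.3). Together with (1.8) and claim (a), it shows that each competitor satisfies
$$c\min(h^2,1)\le B(h)\le\delta_k^2(h)\le\delta_k^2(s_k)=\beta k^{-2/3}+O(k^{-1}). \tag{4.4}$$
For large $k$ the right side is less than $c$. So the competitors are less than $1$, and then (4.4) shows that they are uniformly $O(k^{-1/3})$.

For each fixed $k$ the competitors are also bounded away from $0$, because $\delta_k^2(h)\to\infty$ as $h\to0$ by (1.8). By (4.2), for large $k$ they form a nonempty compact set, on which the minimum is attained.

Finally, any sequence of minimizers $h$ satisfies both (4.3) and (4.4). Hence
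$$b(h-t)^2\le b(h-t)^2\Big(1+\frac{2t}h\Big)\le O(k^{-1}),$$
that is, $h=t+O(k^{-1/2})$. □

*Proof of Theorem* (1.7). Use (2.5) in place of (2.3). Then (2.4) still applies, and (4.3) holds with remainder $o(k^{-2/3})$. If $h=t+o(k^{-1/3})$, the middle term of (4.3) is $o(k^{-2/3})$ too, which proves (a). In particular this covers $s_k$, so (4.4) holds with remainder $o(k^{-2/3})$. As before, minimizers exist for large $k$ and are $O(k^{-1/3})$. Comparing (4.3) with (4.4) now gives $b(h-t)^2=o(k^{-2/3})$, which proves (b). □

*Note.* Conditions (1.3) and (1.4) entered only through (2.3). So the conclusions of (1.6) hold whenever (1.2) and (1.5) hold, $\gamma>0$, $f'$ is continuous, and $f'^2$ has finite total variation on $I$.
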